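# The Gap Penalty Method for Strongly Convex Programs with Complementarity Constraints: Worst-Case Cost and a Matching Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Ohtsuka (2025) gave conditions under which the gap penalty method for mathematical programming with complementarity constraints (MPCC) has strongly stationary limit points. This study asks how far that conclusion can be strengthened toward global optimality. We assume that: (i) The cost is strongly convex, and the equality constraints are affine with full row rank in the free variables. (ii) The reduced cost has condition number at most $\kappa$. (iii) The method starts from a prescribed convex subproblem and then solves each subproblem to stationarity by warm-started descent. Measuring costs from the optimal value without complementarity, we bound the cost of every limit point by an explicit multiple of the optimal cost. As the D-gap parameter $a=1/b$ tends to zero and the penalty growth factor tends to one, the multiple tends to $\kappa+1$. If the iterates satisfy the second-order necessary condition, it tends to $(\kappa+1)/2$. Both limits are sharp. Moreover, for fixed $\kappa>1$, a large number $n$ of complementarity pairs, and $n\le T\le 2^n$, the best expected ratio of any randomized method with $T$ evaluations of the reduced cost is $(\kappa+1)/2-\Theta(\sqrt{(\ln T)/n})$. The hard instances are nonquadratic and satisfy the regularity assumptions of Lin and Ohtsuka.

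## I. Introduction

### A. Background

The feasible set of an MPCC with $n$ complementarity pairs is a union of up to $2^n$ branches. Even with a strongly convex cost, every branch can contain a local minimum. Stationarity alone therefore says little about the cost of a computed point.

Convergence results for relaxation and penalty methods identify the type of stationarity of their limit points [3], [4]. Recent smoothing methods also bound the work needed to reach approximate stationarity [5], [6], and the method of [7] certifies B-stationarity.

The *gap penalty method* [2] replaces the complementarity constraints by a multiple of the D-gap function and increases that multiple. Lin and Ohtsuka [1] proved that its limit points are Clarke stationary if the penalized costs are bounded and the MPCC linear independence constraint qualification (MPCC-LICQ) holds. They are strongly stationary if upper-level strict complementarity (ULSC) also holds and the iterates satisfy a second-order necessary condition.

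For a strongly convex cost, the method is an instance of *graduated nonconvexity* [8], because its early subproblems are convex. Starting from a nearly convex subproblem is also suggested in [5], and a cost bound for continuation by Gaussian smoothing appears in [9]. We know of no published bound on the cost reached by the gap penalty method when its subproblems are solved only locally.

### B. Contribution

Our results concern the problem class of Assumption 1 and the cost ratio (2).

First, we bound the ratio of the gap penalty method independently of the dimension and without ULSC (Theorems 1 and 2). In the parameter limit described in the abstract, the worst-case ratio is exactly $\kappa+1$ without the second-order condition of [1] and exactly $(\kappa+1)/2$ with it (Theorem 3). Thus that condition is worth a factor of two.

Second, we prove that every method that accesses the cost through local evaluations needs exponentially many of them to improve $(\kappa+1)/2$ by a constant (Theorem 4). This holds with randomization and derivatives of all orders, and under MPCC-LICQ and ULSC.

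Third, we show that this lower bound has the correct order for every budget between $n$ and $2^n$ evaluations, when $\kappa>1$ is fixed and $n$ is large (Theorem 5).

Two ideas are borrowed from work on the diameter of convex bodies [10]–[12]: hiding a random spike in a ball, and searching for it with random linear objectives. The pattern of the lower bound, in which symmetric solutions are worse than a hidden asymmetric one, is that of the symmetry gap in submodular optimization [13].

### C. Outline and notation

Section II states the problem and the method. Section III collects properties of the reformulation. Section IV analyzes the cost of the method, Section V treats arbitrary methods, and Section VI concludes.

Norms are Euclidean unless indicated, gradients of scalar functions are columns, and $t_+=\max(t,0)$. The all-ones vector is $\mathbf 1$. For $y=(\lambda,\eta)\in\mathbb R^{2n}$, we call $y_i=(\lambda_i,\eta_i)$ its $i$-th *pair*.

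## II. Mathematical Programming with Complementarity Constraints

### A. Problem class and MPCC-tailored concepts

With $z=(x,y)$ and $y=(\lambda,\eta)$, consider
$$
\min_z\ J(z)\quad\text{s.t.}\quad h(z)=0,\quad y\in\mathcal C:=\{y: 0\le\lambda\perp\eta\ge0\}.\tag{1}
$$

A feasible point is *weakly stationary* if $\nabla J+\nabla h^T\nu=(0,v,w)$ for some multipliers with $v_i=0$ whenever $\lambda_i>0$ and $w_i=0$ whenever $\eta_i>0$. A pair is *biactive* if it equals $(0,0)$. On each biactive pair, Clarke stationarity further requires $v_iw_i\ge0$, strong stationarity requires $v_i,w_i\ge0$, and ULSC requires $v_iw_i\neq0$. MPCC-LICQ means that the gradients of $h$ and of the vanishing components of $y$ are linearly independent.

**Assumption 1.** The cost $J$ is strongly convex with a Lipschitz Hessian. The map $h$ is affine and $\nabla_xh$ has full row rank, or $h$ is absent. The *reduced cost*
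$$f(y)=\min_x\{J(x,y):h(x,y)=0\}$$
satisfies $mI\preceq\nabla^2f\preceq LI$ with $m>0$. We put $\kappa=L/m$.

By the implicit function theorem, the minimizer $x(y)$ is $C^1$ and $f$ is $C^2$. The rank condition implies MPCC-LICQ at every feasible point.

Let $y^\circ$ minimize $f$ on $\mathbb R^{2n}$ and let $y^*$ minimize it on $\mathcal C$, with values $J^\circ$ and $J^*$. If $J^*=J^\circ$, then $y^\circ$ solves (1), so we assume $J^*>J^\circ$. The *cost ratio* of a feasible point is
$$
\mathcal R(z)=\frac{J(z)-J^\circ}{J^*-J^\circ}.\tag{2}
$$
In the proofs we subtract a constant so that $f(y^\circ)=0$, and we write $f^*=f(y^*)$.

### B. Gap penalty reformulation

For $b>a>0$, the D-gap function is $\varphi=\varphi^a-\varphi^b$, where
$$
\varphi^c(y)=\frac1{2c}\left(\|\eta\|^2-\|(\eta-c\lambda)_+\|^2\right).
$$
It is $C^1$ and nonnegative, and it vanishes exactly on $\mathcal C$ [14]. The gap penalty reformulation is
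$$
\mathcal P_{gap}(\mu):\qquad\min_z\ J(z)+\mu\varphi(y)\quad\text{s.t.}\quad h(z)=0.
$$

In the variables $(ab)^{1/4}\lambda$ and $(ab)^{-1/4}\eta$, the function $\varphi$ is the D-gap function with parameters $\sqrt{a/b}$ and $\sqrt{b/a}$. We therefore take
$$0<a<1,\qquad b=1/a.$$
For other parameters, $m$ and $L$ must be measured in the rescaled variables.

Put $F=J+\mu\varphi$. The *second-order necessary condition* of [1] at a stationary point $z$ is
$$
\lim_{t\downarrow0}\frac{F(z+td+t^2d)-F(z)}{t^2}\ge0\qquad\text{for all }d\in\ker\nabla h.\tag{3}
$$
Because $h$ is affine, every local minimum of $\mathcal P_{gap}(\mu)$ satisfies (3).

**Definition 1 (Run).** A *run with growth factor* $r>1$ is a sequence $(\mu^k,z^k)_{k\ge0}$ such that:

1. $\mu^0=m/(1+a)$, $\ \mu^k\le\mu^{k+1}\le r\mu^k$, and $\mu^k\to\infty$;
2. $z^k$ is a stationary point of $\mathcal P_{gap}(\mu^k)$;
3. the cost of $\mathcal P_{gap}(\mu^{k+1})$ at $z^{k+1}$ is at most its cost at $z^k$.

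It is a *second-order run* if every $z^k$ also satisfies (3).

The third requirement holds for any descent method started at $z^k$. The iterates need not follow a continuous path. A smaller initial parameter is covered by decreasing $m$, which increases $\kappa$.

## III. Properties of the Gap Penalty Reformulation

### A. The D-gap function

Expanding the definition gives $\varphi(y)=\sum_i\delta(y_i)$, where
$$
\delta(\lambda,\eta)=
\begin{cases}
\frac{b-a}2\lambda^2,&\eta\ge\max(a\lambda,b\lambda),\\
\lambda\eta-\frac a2(\lambda^2+\eta^2),&a\lambda\le\eta\le b\lambda,\\
\frac{b-a}2\eta^2,&\eta\le\min(a\lambda,b\lambda),\\
\frac b2(\lambda^2+\eta^2)-\lambda\eta,&b\lambda\le\eta\le a\lambda.
\end{cases}\tag{4}
$$
Let $\mathcal S=\{(\lambda,\eta):a\lambda<\eta<b\lambda\}$ be the interior of the second sector.

**Lemma 1.** The following statements hold.

- (a) The function $\varphi+\frac{1+a}2\|\cdot\|^2$ is convex.
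- (b) $\varphi(y)\le\frac{b-a}2\|y-y'\|^2$ for all $y$ and all $y'\in\mathcal C$.
- (c) $\|\nabla\varphi(y)\|^2\ge2(1-a)\varphi(y)$ for all $y$. If no pair of $y$ lies in $\mathcal S$, then $\|\nabla\varphi(y)\|^2\ge2(b-1)\varphi(y)$.

*Proof.* The Hessian of the second piece in (4) has eigenvalues $1-a$ and $-(1+a)$. The other pieces have eigenvalues in $\{0,\,b-1,\,b-a,\,b+1\}$. Since $\delta$ is $C^1$, (a) follows.

If every positive eigenvalue of a symmetric matrix $H$ is at least $\beta>0$, then $H^2\succeq\beta H$. Applying this to each piece gives (c).

Differentiating $\varphi^c$ with respect to $c$ gives
$$
\delta(\lambda,\eta)=\frac12\int_a^b\min(\lambda,\eta/c)^2\,dc.
$$
A complementary pair $(\lambda',\eta')$ has $\min(\lambda',\eta'/c)=0$. Hence the integrand is at most $(\lambda-\lambda')^2+(\eta-\eta')^2/c^2$. Since $\int_a^bc^{-2}dc=b-a$, (b) follows. ∎

### B. Stationary points

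**Lemma 2.** Let Assumption 1 hold, and let $z=(x,y)$ be a stationary point of $\mathcal P_{gap}(\mu)$. Then $x=x(y)$ and $\nabla f(y)+\mu\nabla\varphi(y)=0$. If $z$ satisfies (3) and $\mu>L/(1+a)$, then no pair of $y$ lies in $\mathcal S$.

*Proof.* Feasibility and stationarity in $x$ are the optimality conditions of the convex problem defining $f(y)$, so $x=x(y)$. For every $d=(d_x,e)\in\ker\nabla h$ and every $y'$, those conditions give
$$
\nabla f(y')^Te=\nabla J(x(y'),y')^Td.\tag{5}
$$
Every $e$ occurs in some such $d$, which proves the first claim.

Suppose that $y_i\in\mathcal S$. Let $e$ equal $(1,-1)$ on pair $i$ and zero elsewhere, and let $d=(x'(y)e,e)$. Differentiating (5) at $y$ along $e$, with $d$ fixed, gives $d^T\nabla^2J(z)d=e^T\nabla^2f(y)e\le2L$. By (4) and stationarity, the limit in (3) is at most $L-\mu(1+a)<0$. This is a contradiction. ∎

## IV. Cost Analysis

For a run, put $V_k=f(y^k)+\mu^k\varphi(y^k)$. The analysis has three steps.

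*Step 1*: bound $V_0$ by convexity.

*Step 2*: bound the growth of $V_k$ by a nonincreasing potential.

*Step 3*: improve the potential once (3) excludes the sector $\mathcal S$.

### A. The first subproblem

**Lemma 3.** Under Assumption 1, every run satisfies $V_0\le(1-a)f^*$.

*Proof.* By Lemma 1(a), $f+\mu^0\varphi$ is convex, so $y^0$ minimizes it. Let $y=ay^\circ+(1-a)y^*$. Strong convexity and Lemma 1(b) give
$$
f(y)\le(1-a)f^*-\frac m2a(1-a)\|y^*-y^\circ\|^2,
$$
$$
\mu^0\varphi(y)\le\frac{m(b-a)a^2}{2(1+a)}\|y^*-y^\circ\|^2=\frac m2a(1-a)\|y^*-y^\circ\|^2.
$$
Adding the two inequalities proves the claim. ∎

### B. Runs of stationary points

**Lemma 4.** Under Assumption 1, suppose that an iterate of a run satisfies $\|\nabla\varphi(y^k)\|^2\ge2\beta\varphi(y^k)$ with $\beta>0$. Put $A=L/\beta$. Then
$$
V_{k+1}\Big(1+\frac{rA}{\mu^{k+1}}\Big)\le V_k\Big(1+\frac{rA}{\mu^k}\Big).\tag{6}
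$$

*Proof.* Write $\mu=\mu^k$ and $q=\mu^{k+1}/\mu\in[1,r]$. Since $f\ge0$ has an $L$-Lipschitz gradient, $\|\nabla f\|^2\le2Lf$. Lemma 2 then gives
$$
2\beta\mu^2\varphi(y^k)\le\|\nabla f(y^k)\|^2\le2Lf(y^k).
$$
Hence $\mu\varphi(y^k)\le V_kA/(\mu+A)$. The descent requirement yields
$$
V_{k+1}\le V_k+(q-1)\mu\varphi(y^k)\le V_k\frac{\mu+qA}{\mu+A}.
$$
Inequality (6) now follows from
$$
q(\mu+A)(\mu+rA)-(\mu+qA)(q\mu+rA)=\mu A(q-1)(r-q)\ge0.\qquad∎
$$

**Theorem 1.** Under Assumption 1, every run with growth factor $r$ has bounded iterates $z^k$. Every limit point $\bar z$ is feasible and satisfies
$$
\mathcal R(\bar z)\le R_1:=1-a+(1+a)r\kappa.
$$

*Proof.* By Lemma 1(c), Lemma 4 applies at every step with $A_1=L/(1-a)$. Together with Lemma 3, it gives
$$
V_k\Big(1+\frac{rA_1}{\mu^k}\Big)\le(1-a)f^*\Big(1+r\kappa\frac{1+a}{1-a}\Big)=R_1f^*.\tag{7}
$$
Thus $f(y^k)\le R_1f^*$, so $y^k$ and $x(y^k)$ are bounded. Also $\varphi(y^k)\le R_1f^*/\mu^k\to0$. The claims follow by continuity. ∎

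In particular, the bounded-cost hypothesis of [1, Lemma 1] holds automatically for these runs.

### C. Second-order runs

**Theorem 2.** Under Assumption 1, every limit point $\bar z$ of a second-order run with growth factor $r$ satisfies
$$
\mathcal R(\bar z)\le R_2:=\frac{1+a^2}2\big(1-a+(1+a)r\kappa\big).
$$

*Proof.* Let $K$ be the first index with $\mu^K>L/(1+a)$. Then $K\ge1$, so $\mu^K\le rL/(1+a)$. For $k\ge K$, no pair of $y^k$ lies in $\mathcal S$, by Lemma 2. By Lemma 1(c), Lemma 4 then applies with $A=L/(b-1)=aA_1$. Using (7) at index $K$, we obtain for $k\ge K$
$$
V_k\le V_K\Big(1+\frac{raA_1}{\mu^K}\Big)\le R_1f^*\,\frac{\mu^K+raA_1}{\mu^K+rA_1}.
$$
The last fraction increases with $\mu^K$. At $\mu^K=rL/(1+a)$ it equals $(1+a^2)/2$. ∎

**Remark 1.** Theorem 1 has a version without the rank condition. Let (1) be feasible, let $h$ be affine, and let $m_JI\preceq\nabla^2J\preceq L_JI$ with $m_J>0$. Let $\Pi$ be the orthogonal projector onto $\ker\nabla h$. Suppose that, for some $\zeta>0$,
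$$\|\Pi(0,v,w)\|\ge\zeta\|(v,w)\|\quad\text{whenever } v_iw_i\ge0\text{ for all }i.$$
By (4), $\nabla\varphi$ has this sign pattern. Stationary points therefore satisfy $\zeta^2\|\mu\nabla\varphi\|^2\le\|\Pi\nabla J\|^2\le2L_J(J-J^\circ)$. The proofs of Lemmas 3 and 4 then apply to $J$ on $\{h=0\}$, with $m=m_J$ and $L=L_J/\zeta^2$.

Such a $\zeta$ exists if $h=\eta-M\lambda-Nx-q$ with a P-matrix $M$. Indeed, $\Pi(0,v,w)=0$ forces $v=-M^Tw$. Then $w_i(M^Tw)_i\le0$ for all $i$, so $w=v=0$, and compactness gives $\zeta$.

### D. Sharpness

As $a\to0$ and $r\to1$, we have $R_1\to\kappa+1$ and $R_2\to(\kappa+1)/2$. No choice of the parameters improves on these limits.

**Theorem 3.** Fix $L>m>0$, $a\in(0,1)$, parameters $\mu^k$ as in Definition 1, and $\varepsilon>0$. There is an instance with one pair that satisfies Assumption 1, satisfies ULSC at every weakly stationary point, and has:

- a run whose limit has ratio at least $\kappa+1-\varepsilon$;
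- a run of local minima whose limit points have ratio at least $(\kappa+1)/2-\varepsilon$.

*Proof.* For $\theta>0$, let $\chi$ be the convolution of $\frac14(t-2\theta)_+^2$ with a smooth even probability density supported in $[-\theta,\theta]$. Then $0\le\chi''\le\frac12$ and $\chi(t)=0$ for $t\le\theta$. By Jensen's inequality, $\chi(t)\ge t^2/4-\theta t$ for $t\ge0$. With no $x$ and no $h$, take
$$
J=f=\frac L2\|y-\mathbf 1\|^2-(L-m)\chi(\lambda-\eta).
$$
Assumption 1 holds with $y^\circ=\mathbf 1$ and $f(y^\circ)=0$. The only biactive point is the origin, where $v=w=-L$, so ULSC holds. Evaluating $f$ at $(2L/(L+m),0)$ gives
$$
f^*\le\frac{L}{\kappa+1}+2L\theta.\tag{8}
$$
On the open half-plane $\lambda-\eta<\theta$, the penalized cost equals $Q_\mu=\frac L2\|y-\mathbf 1\|^2+\mu\delta$.

For the first run, let $y^k=t_k\mathbf 1$ with $t_k=L/(L+(1-a)\mu^k)$. By (4), this point is stationary for $Q_{\mu^k}$ and minimizes it on the nonnegative diagonal. These points form a run, and they converge to the origin, where $f=L$.

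For the second run, let $y^k$ be a global minimizer of $Q_{\mu^k}$. By symmetry we can take $\lambda^k\le\eta^k$. Then $y^k$ is a local minimum of $\mathcal P_{gap}(\mu^k)$, and the descent requirement holds. Every limit point is feasible with $\lambda\le\eta$, so it has $\lambda=0$ and $f\ge L/2$.

Both claims follow from (8) for small $\theta$. ∎

**Remark 2.** The method can be worse than $(\kappa+1)/2$ when $a$ is close to one, however slowly $\mu^k$ grows. For $f=\frac L2(\lambda-1)^2+\frac m2(\eta-b)^2$, the points $(L/(L+(b-a)\mu^k),\,b)$ form a run of strict local minima. Their limit has cost $L/2$, whereas $f(1,0)=mb^2/2$. The ratio is therefore at least $a^2\kappa$.

## V. Lower Bound Analysis

We now allow any method. A *$T$-query method* is given $n$, $m$, $L$ and $y^\circ$. It selects at most $T$ points of $\mathbb R^{2n}$, adaptively and possibly at random. At each point it receives the germ of $f$, which includes the value and all existing derivatives. It then returns a point of $\mathcal C$. Its other computations are unrestricted.

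### A. Hard instances

Fix $L>m>0$ and $\varepsilon\in(0,\frac12)$, and put
$$
\rho=\varepsilon\sqrt n,\qquad\rho'=\frac{\rho^2}{2\sqrt{2n}}\le\rho,\qquad u=y-\mathbf 1.
$$
Let $B$ be the closed ball of radius $\rho$ about the origin of $\mathbb R^{2n}$, and let $P_B$ be the projection onto it. For $\sigma\in\{\pm1\}^n\cup\{0\}$, define
$$
p_\sigma=(\sigma,-\sigma),\qquad K_\sigma=\operatorname{conv}(B\cup\{\pm p_\sigma\}).
$$
Let $g_\sigma$ be the convolution of $\frac12(\operatorname{dist}(\cdot,K_\sigma)-\rho')_+^2$ with a fixed smooth radial probability density supported in the ball of radius $\rho'$. The instance has no $x$ and no $h$, and its cost is
$$
f_\sigma(y)=\frac m2\|u\|^2+(L-m)g_\sigma(u).
$$
The function $f_0$ serves as a reference that contains no information about $\sigma$.

**Lemma 5.** Every $f_\sigma$ is $C^\infty$ and satisfies Assumption 1 with $y^\circ=\mathbf 1$ and $f_\sigma(\mathbf 1)=0$. Moreover, for $\sigma\in\{\pm1\}^n$:

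- (a) $\min_{\mathcal C}f_\sigma\le Ln/(\kappa+1)$, whereas $\min_{\mathcal C}f_0\ge(1-2\varepsilon)^2Ln/2$.
- (b) If $|p_\sigma^TP_B(u)|<\rho^2/2$, then $f_\sigma=f_0$ in a neighborhood of $y$.
- (c) ULSC holds at every weakly stationary point of the instance $f_\sigma$.

*Proof.* The function being convolved is half the squared distance to a convex set. It is therefore convex with a $1$-Lipschitz gradient. This gives the Hessian bounds, and the convolution has bounded third derivatives. Jensen's inequality and the Lipschitz property of the distance give
$$
\tfrac12(\operatorname{dist}(u,K_\sigma)-\rho')_+^2\le g_\sigma(u)\le\tfrac12\operatorname{dist}(u,K_\sigma)^2.\tag{9}
$$
In particular, $f_\sigma\ge0=f_\sigma(\mathbf 1)$. Below we write $p=p_\sigma$ and use $p^T\mathbf 1=0$ and $\|p\|^2=2n$.

(a) Let $t=L/(L+m)$. The point $y=t(\mathbf 1+p)$ is feasible, and $u=tp-(1-t)\mathbf 1$ with $tp\in K_\sigma$. By (9),
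$$
f_\sigma(y)\le n\big(mt^2+L(1-t)^2\big)=\frac{Ln}{\kappa+1}.
$$
Every feasible point has $\|u\|\ge\sqrt n$. So (9) gives $g_0(u)\ge(1-2\varepsilon)^2n/2$, which proves the second bound.

(b) The projection $P_B$ is nonexpansive and $\|p\|\rho'=\rho^2/2$. Thus $|p^TP_B(u')|<\rho^2$ for all $u'$ in a ball about $u$ of radius slightly larger than $\rho'$. For such a point $u'\notin B$, the set $K_\sigma$ lies in the half-space $\{q:q^Tu'\le\rho\|u'\|\}$. Hence $\operatorname{dist}(u',K_\sigma)=\|u'\|-\rho=\operatorname{dist}(u',B)$. For $u'\in B$, both distances vanish. The two convolutions therefore agree near $u$.

(c) The multipliers are the partial derivatives of $f_\sigma$. Suppose that $y$ is weakly stationary and that a partial derivative vanishes on a biactive pair. On that pair $u_i=(-1,-1)$, so the component $u_\perp$ of $u$ orthogonal to $p$ is nonzero.

As a function of $u$, the cost is invariant under every orthogonal map that sends $p$ to $\pm p$. Its gradient thus lies in the span of $u$ and $p$, say $\nabla f_\sigma=\alpha u+\beta p$. The cost is also even and strongly convex in $u_\perp$, and separately in the component along $p$. It follows that $\alpha>0$ and that, for $\tau=\pm1$,
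$$
\tau p^Tu\ge0\quad\Longrightarrow\quad\tau p^T\nabla f_\sigma\ge0.\tag{10}
$$

The vanishing partial derivative gives $|\beta|=\alpha$, so $\nabla f_\sigma=\alpha(u-\tau p)$ for some $\tau=\pm1$. At each positive coordinate of $y$ the partial derivative vanishes. There $u$ and $\tau p$ agree and exceed $-1$, so both equal $1$. Hence $u_i=\tau p_i$ on every pair that is not biactive. If there are $n_1<n$ such pairs, then $\tau p^Tu=2n_1\ge0$ and $\tau p^T\nabla f_\sigma=2\alpha(n_1-n)<0$. This contradicts (10). ∎

### B. Exponential lower bound

**Theorem 4.** Let $L>m>0$ and $\varepsilon\in(0,\frac12)$. For every $T$-query method there is a $C^\infty$ instance with $n$ pairs that satisfies Assumption 1, MPCC-LICQ at every feasible point, and ULSC at every weakly stationary point, on which the output has ratio at least
$$
(1-2\varepsilon)^2\,\frac{\kappa+1}2
$$
with probability at least $1-2(T+1)e^{-\varepsilon^2n/16}$.

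*Proof.* Fix the random choices of the method and run it on $f_0$. Its queries and its output form at most $T+1$ points. Draw $\sigma$ uniformly from $\{\pm1\}^n$, independently of these points.

For one such point, let $q=P_B(u)$, with pairs $(q_{i1},q_{i2})$. Then $p_\sigma^Tq=\sum_i\sigma_i(q_{i1}-q_{i2})$, and the squares of the coefficients sum to at most $2\rho^2$. Hoeffding's inequality gives
$$
\Pr\big(|p_\sigma^Tq|\ge\rho^2/2\big)\le2e^{-\rho^2/16}.
$$
So, with the stated probability, Lemma 5(b) applies at all of these points.

In that event, induction over the queries shows that the method behaves identically on $f_\sigma$ and $f_0$. The two functions also agree at its output, and Lemma 5(a) gives the ratio. Averaging over the random choices of the method yields a fixed $\sigma$ with the stated probability. ∎

The exponent does not depend on $\kappa$.

### C. The exact order of the possible improvement

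Let $\mathcal R^*(n,T)$ be the infimum, over $T$-query methods, of the worst expected ratio on instances with $n$ pairs that satisfy Assumption 1.

**Theorem 5.** For every $\kappa>1$ there are $c_1,c_2>0$ and $n_0$ such that, whenever $n_0\le n\le T\le2^n$,
$$
\frac{\kappa+1}2-c_1\sqrt{\frac{\ln T}n}\ \le\ \mathcal R^*(n,T)\ \le\ \frac{\kappa+1}2-c_2\sqrt{\frac{\ln T}n}.
$$
The upper bound uses only values and gradients of $f$.

*Proof.* Let $\varepsilon=4\sqrt{\ln(2n(T+1))/n}$. For $T\ge n\ge2$, we have $\varepsilon\le8\sqrt{(\ln T)/n}$. If $\varepsilon<\frac12$, Theorem 4 applies with failure probability $1/n$ and gives
$$
\mathcal R^*(n,T)\ge\frac{\kappa+1}2\Big(1-4\varepsilon-\frac1n\Big).
$$
Otherwise this inequality is trivial. So we may take $c_1=33(\kappa+1)/2$. The upper bound is proved in the Appendix. ∎

Thus, for fixed $\kappa>1$, a small fixed $\varepsilon>0$ and large $n$, the expected ratio $(\kappa+1)/2-\varepsilon$ costs $\exp(\Theta(\varepsilon^2n))$ evaluations.

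## VI. Conclusion

Under Assumption 1, the stationarity results of [1] can be supplemented by a global cost guarantee. As $a\to0$ and $r\to1$, the worst-case ratio of the gap penalty method tends to $\kappa+1$, and the second-order necessary condition halves it. Any further constant improvement requires exponentially many evaluations, whatever method is used.

The analysis of the gap penalty method assumes exact stationary points, and we have not determined its exact worst case for fixed $a$ and $r$. The instances in Theorems 3 and 4 are nonquadratic, so those theorems do not address quadratic costs given by their coefficients.

## Appendix: Proof of the Upper Bound in Theorem 5

The method below solves randomly tilted copies of one convex problem and rounds the results. That problem is the limit of $\mathcal P_{gap}(\mu^0)$ as $a\to0$.

Scale $f$ so that $L=1$ and $m=1/\kappa<1$. Put
$$
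m'=\frac m{1-m},\qquad\vartheta=\frac{1-m}{1+m},\qquad R=\frac{\kappa+1}2=\frac1{1-\vartheta}.
$$
We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\kappa$.

### A. Auxiliary functions

For a pair $c\in\mathbb R^2$, let $s=s(c)=c_1+c_2$ and $d=d(c)=c_1-c_2$. Let $D(c)$ be half the squared distance from $c$ to the set of complementary pairs, and let
$$
e(c)=\min_{p\ge0}\big\{\tfrac12\|p-c\|^2+mp_1p_2\big\}\le D(c).
$$
The function $e$ is a Lasry–Lions envelope of the kind used in [5]. Put $\Delta=Re-D$ and $\tilde e=e+\frac{m'}2\|\cdot\|^2$. The function $\tilde e$ is convex, because
$$
\tilde e(c)=\min_{p\ge0}\Big\{\frac{1-m}2\Big\|p-\frac c{1-m}\Big\|^2+\frac m2s(p)^2\Big\}.
$$

The unconstrained minimizer in the definition of $e$ has $s(p)=s/(1+m)$ and $d(p)=d/(1-m)$. It is nonnegative exactly when $c$ lies in the convex cone $\Gamma=\{|d|\le\vartheta s\}$. Outside $\Gamma$, the minimum is attained on the boundary of the quadrant, so $e=D$ and $\Delta=(R-1)e$. On $\Gamma$, direct calculation gives
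$$
e=\frac{s^2-d^2/\vartheta}{8R},\qquad D=\frac{(s-|d|)^2}8,\qquad\tilde e=\frac{ms^2}{2(1-m^2)},\tag{11}
$$
and hence
$$
\Delta\ge\frac{1-\vartheta}8s|d|,\qquad D-e=\frac{(\vartheta s-|d|)^2}{8\vartheta}.\tag{12}
$$
In particular, $\Delta\ge0$ everywhere. We extend $D$, $e$ and $\Delta$ to $\mathbb R^{2n}$ by summing over pairs.

Next define the possibly infinite function $G(c)=\sup_y\{f(y)-\frac12\|y-c\|^2\}$. The expression in braces is concave in $y$, so
$$
f(y)\le G(c)+\tfrac12\|y-c\|^2,\quad\text{with equality if }c=y-\nabla f(y).\tag{13}
$$
Let $f_1=f-\frac m2\|\cdot\|^2$, which is convex. Substituting $y=c/(1-m)+v$ gives
$$
G(c)-\frac{m'}2\|c\|^2=\sup_v\Big\{f_1\Big(\frac c{1-m}+v\Big)-\frac{1-m}2\|v\|^2\Big\}.
$$
Thus $G$ is $m'$-strongly convex. Since $G\ge f\ge0=G(y^\circ)$, we obtain
$$
G(c)\ge\frac{m'}2\|c-y^\circ\|^2.\tag{14}
$$

Where $G$ is finite, put
$$
\Phi=G+D,\qquad\Psi=G+e,\qquad S=R\Psi-\Phi=(R-1)G+\Delta\ge0.
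$$
By (13), a point of $\mathcal C$ nearest to $c$ has cost at most $\Phi(c)$. Also by (13), the point $c^*=y^*-\nabla f(y^*)$ satisfies $\Psi(c^*)\le\Phi(c^*)\le f^*$.

### B. Tilted convex subproblems

**Lemma 6.** Suppose that $\|g\|^2\lesssim f^*$ and $N\ge1$. With $N+1$ gradient evaluations one can compute a point $c$ such that
$$
\Psi(c)-g^Tc\le\Psi(c')-g^Tc'+\xi\quad\text{for all }c',\qquad\text{where }0\le\xi\lesssim f^*/N^2.
$$

*Proof.* Consider the function
$$
H_g(y)=f(y+g)-g^Ty-\tfrac12\|g\|^2+m\lambda^T\eta.
$$
It is convex with a $2$-Lipschitz gradient, and it is coercive on $y\ge0$. By (13),
$$
H_g(y)\le G(c)-g^Tc+\tfrac12\|y-c\|^2+m\lambda^T\eta,
$$
with equality at $c(y)=y+g-\nabla f(y+g)$. Therefore $\min_{y\ge0}H_g\le\Psi(c')-g^Tc'$ for all $c'$. Likewise, $\Psi(c(y))-g^Tc(y)\le H_g(y)$ for all $y\ge0$.

Let $y_g$ minimize $H_g$ on $y\ge0$. The inequality $H_g(y_g)\le H_g(y^*)$ implies
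$$
\frac m2\|y_g+g-y^\circ\|^2-g^T(y_g-y^\circ)\le\frac12\|y^*+g-y^\circ\|^2-g^T(y^*-y^\circ).
$$
Since $\|y^*-y^\circ\|^2\le2f^*/m$, this gives $\|y_g-y^\circ\|^2\lesssim f^*$.

By [15, Theorem 4.4], $N$ accelerated projected gradient steps from $y^\circ$ produce $y\ge0$ with
$$H_g(y)-H_g(y_g)\le\frac{4\|y_g-y^\circ\|^2}{(N+1)^2}.$$
Return $c(y)$. ∎

Below, $\xi\lesssim f^*/N^2$ denotes a common bound for all applications of Lemma 6.

Let $\hat c$ be its output for $g=0$. Call pair $i$ *central* if $s(\hat c_i)>0$ and $|d(\hat c_i)|\le\vartheta s(\hat c_i)/2$. Put $\alpha_i=s(\hat c_i)$ for central pairs and $\alpha_i=0$ for the others.

On central pairs, (11) gives $\alpha_i^2\lesssim e(\hat c_i)\lesssim\alpha_i^2$. On the other pairs $e(\hat c_i)\lesssim\Delta(\hat c_i)$. This follows from (11) and (12) inside $\Gamma$, and from $\Delta=(R-1)e$ outside. Consequently,
$$
\|\alpha\|^2\lesssim\Psi(\hat c)\lesssim f^*,\qquad\Psi(\hat c)\lesssim S(\hat c)+\|\alpha\|^2.\tag{15}
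$$

### C. Two estimates

**Lemma 7.** If $G(c)$ is finite, then $\sum_i\alpha_i|d(c_i)|\lesssim S(c)+S(\hat c)$.

*Proof.* Fix a central pair and let $t=\|c_i-\hat c_i\|$.

If $t\le\vartheta\alpha_i/6$, then $s(c_i)\ge3\alpha_i/4$ and $|d(c_i)|\le3\vartheta\alpha_i/4$. So $c_i\in\Gamma$, and (12) gives $\alpha_i|d(c_i)|\lesssim\Delta(c_i)$.

Otherwise $\alpha_i\lesssim t$ and $|d(c_i)|\le\alpha_i+\sqrt2\,t\lesssim t$, so $\alpha_i|d(c_i)|\lesssim t^2$.

The sum is therefore $\lesssim\Delta(c)+\|c-\hat c\|^2$. By (14), $\|c-\hat c\|^2\lesssim G(c)+G(\hat c)$. ∎

**Lemma 8.** Let $U=f^*-\Psi(\hat c)+2\xi$ and $X=\sum_i\alpha_i|d(c_i^*)|$. Then $U\ge0$ and
$$f^*\lesssim U+S(\hat c)+X.$$

*Proof.* For pair $i$, write $p=\hat c_i$ and $q=c_i^*$, and put
$$
W_i=\Big[\frac{\tilde e(p)+\tilde e(q)}2-\tilde e\Big(\frac{p+q}2\Big)\Big]+\frac{D(q)-e(q)}2.
$$
Both terms are nonnegative. Lemma 6 and the strong convexity of $G$ give
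$$
\Psi(\hat c)-\xi\le\Psi\Big(\frac{\hat c+c^*}2\Big)\le\frac{\Psi(\hat c)+\Phi(c^*)}2-\sum_iW_i.
$$
Hence $0\le2\sum_iW_i\le U$.

We claim that $\alpha_i^2\lesssim W_i+\alpha_i|d(q)|$ for each central pair. This is immediate if $|d(q)|>\vartheta\alpha_i/4$. Otherwise there are two cases.

- If $s(q)\ge\alpha_i/2$, then $q\in\Gamma$, and (12) gives $D(q)-e(q)\ge\vartheta\alpha_i^2/128$.
- If $s(q)<\alpha_i/2$, let $q'$ be the point of the segment $[p,q]$ with $s(q')=3\alpha_i/4$. Since $|d(q')|\le\vartheta\alpha_i/2$, the segment $[p,q']$ lies in $\Gamma$. By convexity of $\tilde e$, replacing $q$ by $q'$ does not increase the bracket in $W_i$. By (11), the bracket then equals $m\alpha_i^2/(128(1-m^2))$.

This proves the claim, and so $\|\alpha\|^2\lesssim U+X$. Now combine (15) with $f^*\le\Psi(\hat c)+U$. ∎

### D. The method and its ratio

By Lemma 7, there is $\gamma>0$, depending only on $\kappa$, such that
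$$
R\gamma\sum_i\alpha_i|d(c_i)|\le S(c)+S(\hat c)\quad\text{whenever }G(c)<\infty.\tag{16}
$$
For an integer $1\le\ell\le n$, the method proceeds as follows.

1. Compute $\hat c$ and $\alpha$.
2. Split the pairs into $\ell$ blocks of size at most $2n/\ell$. Draw a uniform sign vector, and form the $2^\ell$ vectors $\sigma$ obtained from it by reversing the signs of whole blocks.
3. For each $\sigma$, define $g_\sigma$ by $g_\sigma^Tc=\gamma\sum_i\sigma_i\alpha_id(c_i)$. By (15), $\|g_\sigma\|^2\lesssim f^*$. Compute $c_\sigma$ by Lemma 6.
4. Round $\hat c$ and each $c_\sigma$ to a nearest point of $\mathcal C$, and return the cheapest result $\bar y$.

The definition of $U$ gives
$$
\Phi(\hat c)=Rf^*+2R\xi-RU-S(\hat c).\tag{17}
$$
Lemma 6 with $c'=c^*$, followed by (16), gives
$$
\Phi(c_\sigma)=R\Psi(c_\sigma)-S(c_\sigma)\le R\big(f^*+\xi-g_\sigma^Tc^*\big)+S(\hat c).\tag{18}
$$

The numbers $x_i=\alpha_id(c_i^*)$ do not depend on the random signs. The maximum of $\sum_i\sigma_ix_i$ over the $2^\ell$ vectors is the sum of the absolute values of the block sums. Each block sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$. Applying the Cauchy–Schwarz inequality in each block yields
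$$
\mathbb E\max_\sigma g_\sigma^Tc^*\ge\gamma X\sqrt{\frac\ell{6n}}.
$$

We have $f(\bar y)\le\frac23\Phi(\hat c)+\frac13\min_\sigma\Phi(c_\sigma)$. Therefore (17) and (18) imply
$$
\mathbb Ef(\bar y)\le Rf^*+2R\xi-\frac{2R}3U-\frac13S(\hat c)-\frac{R\gamma}3X\sqrt{\frac\ell{6n}}.
$$
By Lemma 8 and $\ell\le n$, the three subtracted terms sum to at least $c_3\sqrt{\ell/n}\,f^*$, where $c_3>0$ depends only on $\kappa$.

Choose $N=\lceil Cn^{1/4}\rceil$, with $C$ depending only on $\kappa$ and so large that $2R\xi\le c_3f^*/(2\sqrt n)$. Then
$$
\mathbb Ef(\bar y)\le\Big(R-\frac{c_3}2\sqrt{\frac\ell n}\Big)f^*.
$$

The method uses at most $(2^\ell+1)(N+2)$ evaluations. For $\ell=\lfloor\frac12\log_2T\rfloor$ and $n\le T\le2^n$, this number is $\lesssim T^{3/4}$. It is therefore at most $T$ once $n$ is large, which proves the upper bound. ∎

## References

[1] K. Lin and T. Ohtsuka, "A gap penalty reformulation for mathematical programming with complementarity constraints: Convergence analysis," arXiv:2503.05181, 2025.

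[2] K. Lin and T. Ohtsuka, "A gap penalty method for optimal control of linear complementarity systems," in *Proc. 63rd IEEE Conf. Decision and Control*, 2024, pp. 880–887.

[3] S. Scholtes, "Convergence properties of a regularization scheme for mathematical programs with complementarity constraints," *SIAM J. Optim.*, vol. 11, pp. 918–936, 2001.

[4] X. M. Hu and D. Ralph, "Convergence of a penalty method for mathematical programming with complementarity constraints," *J. Optim. Theory Appl.*, vol. 123, pp. 365–390, 2004.

[5] J. Wang, A. Themelis, I. Markovsky, and P. Patrinos, "A Lasry–Lions envelope approach for mathematical programs with complementarity constraints," arXiv:2507.04694, 2025.

[6] J. Wang, A. Themelis, and P. Patrinos, "A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints," arXiv:2610.18048, 2026.

[7] A. Nurkanović and S. Leyffer, "A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints," arXiv:2501.13835, 2025.

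[8] A. Blake and A. Zisserman, *Visual Reconstruction*. MIT Press, 1987.

[9] H. Mobahi and J. W. Fisher III, "A theoretical analysis of optimization by Gaussian continuation," in *Proc. AAAI Conf. Artificial Intelligence*, 2015.

[10] L. Lovász and M. Simonovits, "On the randomized complexity of volume and diameter," in *Proc. 33rd IEEE Symp. Foundations of Computer Science*, 1992.

[11] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika*, vol. 48, pp. 63–105, 2001.

[12] S. Khot and A. Naor, "Linear equations modulo 2 and the $L_1$ diameter of convex bodies," *SIAM J. Comput.*, vol. 38, pp. 1448–1463, 2008.

[13] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, vol. 42, pp. 265–304, 2013.

[14] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

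[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.
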